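\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Polynomial Interior-Point Algorithm for Monotone Weighted Linear Complementarity Problems over Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We show that the monotone weighted linear complementarity problem $x\circ s=p$ over a symmetric cone of rank $n$ can be solved with $O(\sqrt n\ln\frac1\varepsilon)$ Newton steps for every weight $p$ in the cone. Such a bound was known for the nonnegative orthant. The weight may be singular or ill-conditioned, and only its trace enters the bound, inside the logarithm. The algorithm works in a parabolic target space with matrix-valued targets, and any strictly feasible pair can be used to start it. The analysis rests on a norm in which Newton's method for $x\circ s=p$ converges quadratically, with absolute constants, arbitrarily far from the central path. We also prove local quadratic convergence of the algorithm under strict complementarity alone.

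\section{Introduction}

The weighted complementarity problem of Potra \cite{Potra} asks for two elements $x,s$ of a symmetric cone that lie on a given manifold and whose Jordan product equals a given weight $p$. If the manifold is affine, we speak of a weighted linear complementarity problem (WLCP). The case $p=0$ contains linear, second-order cone and semidefinite programming, while nonzero weights model Fisher markets and weighted centering. On the nonnegative orthant, interior-point algorithms (IPAs) solve monotone WLCPs in $O(\sqrt n\ln\frac1\varepsilon)$ iterations \cite{Potra,ParLCP}. Potra left the other cones for later study. For them there are existence theorems \cite{MP,Yoshise,CGT} and convergent smoothing Newton methods \cite{TZ}. However, we know of no polynomial iteration bound for a general weight, even for the matrix equation $XS+SX=2W$.

The obstacle is that $x$ and $s$ need not commute at a solution. The equation $x\circ s=\mu e$ of the central path is invariant under primal-dual scalings, and the usual analyses rely on this. The equation $x\circ s=p$ has no such invariance. Its Newton direction is that of Alizadeh, Haeberly and Overton (AHO) \cite{AHO}. This direction exists whenever $x\circ s$ lies in the cone \cite{SSK}, but its polynomial bounds \cite{Monteiro,SA} concern narrow neighbourhoods of the central path. Weighted AHO paths have been studied for their limiting behaviour; see \cite{MST} and the references there. The target-following algorithms of Chua \cite{Chua} use a different, triangular target map, so they do not solve $x\circ s=p$.

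The parabolic target space (PTS) of Nesterov \cite{DAM} removes the polynomial dependence on the condition number of the weights in linear programming. E.-Nagy, Ill\'es, Nesterov and Rig\'o carried it over to WLCPs on the orthant \cite{ParLCP}. In \cite{Source}, which is our starting point, they adapted the auto-correcting predictor of \cite{NesLoc} to monotone problems with $p=0$. They proved the $O(\sqrt n\ln\frac1\varepsilon)$ bound, and quadratic convergence when the solution is unique and strictly complementary. The recent extension to optimization over products of symmetric cones \cite{Multi} has one scalar control variable for each cone, so its targets are multiples of the identity on each factor.

Here we let the control variable range over the whole Jordan algebra. Our main result, Theorem~\ref{th:main}, holds for every symmetric cone, every weight $p$ and every strictly feasible pair $(\hat x,\hat s)$. It gives a strictly feasible pair with $\|x\circ s-p\|\le\varepsilon$ after
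\[
O\left(\sqrt n\,\ln\frac{\ip{\hat x}{\hat s}+\tr p}{\min\{\varepsilon,\ \lmin(\hat x)\lmin(\hat s)\}}\right)
\]
Newton steps, with an absolute constant. A bound on the norm of a solution can replace the strictly feasible pair (Corollary~\ref{cor:nostart}). The convergence is locally quadratic whenever a strictly complementary solution exists (Theorem~\ref{th:local}).

The target path, the search directions and the merit function are Jordan-algebraic versions of those in \cite{ParLCP,NesLoc,Source}. The new ingredients are the proximity measure and the estimate of the second-order term of the AHO direction in Theorem~\ref{th:dir}. One consequence is easy to state. If $p$ is in the interior of the cone, then Newton's method converges from every strictly feasible pair with $\|x\circ s-p\|\le\lmin(p)/40$, whatever the other data are.

We use the following notation. Let $\V$ be a Euclidean Jordan algebra of rank $n$ with unit $e$ and cone of squares $\K$, and let $\succeq$ and $\succ$ be the orders given by $\K$ and its interior. We put $\ip ab=\tr(a\circ b)$, $\|a\|^2=\ip aa$, and
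\[
L(a)b=a\circ b,\qquad P(a,b)=L(a)L(b)+L(b)L(a)-L(a\circ b),\qquad P(a)=P(a,a).
\]
For symmetric matrices, $a\circ b=\frac12(ab+ba)$ and $P(a)b=aba$. Facts (J1)--(J4) below are standard \cite{FK}, and (J5) is Macdonald's theorem \cite{Mac}.
\begin{itemize}
\item[(J1)] $L(a)$ is self-adjoint and $\|a\circ b\|\le\|a\|\|b\|$. The cone $\K$ is self-dual, and $a\circ b=0$ if $a,b\in\K$ and $\ip ab=0$. Moreover, $P(a)\K\subseteq\K$, $P(a)e=a^2$ and $P(P(a)b)=P(a)P(b)P(a)$.
\item[(J2)] Let $x$ have eigenvalues $\lambda_i$. On the Peirce spaces of a Jordan frame of $x$, the operators $L(f(x))$ and $P(f(x))$ act as the scalars $\frac12(f(\lambda_i)+f(\lambda_j))$ and $f(\lambda_i)f(\lambda_j)$. Hence, for $x\succ0$, the operator $L(x)^{-1}=\int_0^\infty P(\exp(-\theta x/2))\,d\theta$ maps $\K$ into $\K$.
\item[(J3)] For $x\succ0$ put $\|a\|_x=\|P(x^{-1/2})a\|$. Then $\pm a\preceq\|a\|_x\,x$ and $\|a\|\le\|x\|\|a\|_x$. If $a\succeq0$, then $a\preceq\ip a{x^{-1}}x$.
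\item[(J4)] $D=L(a)L(b)-L(b)L(a)$ is skew-adjoint, and $D(x\circ s)=Dx\circ s+x\circ Ds$.
\item[(J5)] A polynomial identity in three variables, linear in one of them, holds in all Jordan algebras if it holds for the product $\frac12(ab+ba)$ in all associative algebras.
\end{itemize}

\section{Parabolic target space}

For a weight $p\succeq0$, we study the problem
\begin{equation}\tag{WLCP}\label{WLCP}
(x,s)\in\cL,\qquad x,s\succeq0,\qquad x\circ s=p.
\end{equation}
Here $\cL\subset\V\times\V$ is an affine subspace with $\dim\cL=\dim\V$. We assume that it is monotone: $\ip{\Delta x}{\Delta s}\ge0$ on the linear subspace $\cL_0$ parallel to $\cL$. This covers the constraint $s=Mx+q$ with positive semidefinite $M$, its horizontal form, and primal-dual pairs of conic programs. We write
\[
\F^+=\{(x,s)\in\cL:\ x,s\succ0\},
\]
and we suppose $\F^+\neq\emptyset$ everywhere except in Corollary~\ref{cor:nostart}.

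The PTS is the set $\F_w^+=\{w=(v_0,v)\in\R\times\V:\ v_0>\|v\|^2\}$. Each of its points determines a target $\pi$ for the product $x\circ s$:
\[
\rho=\rho(w)=\frac{v_0-\|v\|^2}{n+1},\qquad \pi=\pi(w)=v^2+\rho e.
\]
For $z=(x,s,w)\in\F_z^+:=\F^+\times\F_w^+$, we define
\[
r=r(z)=x\circ s-\pi,\qquad \sigma=\sigma(z)=L(x)^{-1}\pi .
\]
Thus $x\circ\sigma=\pi$ and $r=x\circ(s-\sigma)$. By (J2),
\begin{equation}\label{sigma}
\sigma-\rho x^{-1}=L(x)^{-1}v^2\succeq0.
\end{equation}

The definition of $P$ gives, for all $a,x,s\in\V$,
\begin{equation}\label{basic}
2\ip{x\circ a}{s\circ a}=\ip{a^2}{x\circ s}+\ip{P(a)x}{s},\qquad \ip{P(a)x}s=\ip a{P(x,s)a}.
\end{equation}
The first expression is nonnegative when $x,s,x\circ s\succeq0$, which is the classical reason why the AHO direction exists \cite{SSK}. We use this quadratic form as a norm. Let
\begin{equation}\label{norm}
|a|_z^2=\frac1\rho\ip{x\circ a}{\sigma\circ a}=\frac{\ip{a^2}\pi+\ip{P(a)x}\sigma}{2\rho},
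\qquad |b|_z^*=\frac1\rho\max_{|a|_z\le1}\ip ba .
\end{equation}
The proximity measure and its neighbourhoods are
\[
\delta(z)=|r(z)|_z^*,\qquad \N(\beta)=\{z\in\F_z^+:\ \delta(z)\le\beta\}.
\]
We omit $z$ when it is clear from the context. For $\V=\R^n$, the two terms in the numerator of (\ref{norm}) coincide, and $\delta=\|r/\sqrt{\rho\pi}\|$ is a target-following measure of the kind used in \cite{JRTV}. In general, the second term can be much larger than the first.

\begin{lemma}\label{lem:norm}
For $z\in\F_z^+$ and $a,b\in\V$, the following hold.
\begin{itemize}
\item[(a)] $\|a\|\le\|x\circ a\|_x\le|a|$ and $\|\sigma\circ a\|_\sigma\le|a|$.
\item[(b)] $(1-\delta)\sigma\preceq s\preceq(1+\delta)\sigma$.
\item[(c)] $\|b\|/\sqrt{\rho\|x\|\|\sigma\|}\le|b|^*\le\|b\|/\rho$ and $|v\circ b|^*\le\sqrt{2/\rho}\,\|b\|$.
\item[(d)] If $v=0$, then $\delta=\|P(x^{1/2})s/\rho-e\|$.
\end{itemize}
\end{lemma}

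\begin{proof}
(a) Applying (\ref{basic}) to the pair $(x,\sigma-\rho x^{-1})$ and using (\ref{sigma}), we get $|a|^2\ge\ip{x\circ a}{x^{-1}\circ a}$. By (J2), the last form equals $\|x\circ a\|_x^2$, and its eigenvalues are $(\lambda_i+\lambda_j)^2/(4\lambda_i\lambda_j)\ge1$. Since $x=L(\sigma)^{-1}\pi$, the roles of $x$ and $\sigma$ can be exchanged.

(b) Write $s-\sigma=\sigma\circ a$. Then $\rho|a|^2=\ip ar\le\rho|a|\delta$. Hence $\|s-\sigma\|_\sigma\le\delta$ by (a), and (J3) applies.

(c) The first two bounds are dual to $\|a\|^2\le|a|^2\le\|x\|\|\sigma\|\|a\|^2/\rho$. By (J2), $L(v^2)-L(v)^2$ is positive semidefinite, that is,
\begin{equation}\label{va}
\|v\circ a\|^2\le\ip{a^2}{v^2}.
\end{equation}
Therefore $\ip{v\circ b}a\le\|b\|\|v\circ a\|\le\sqrt{2\rho}\,\|b\||a|$.

(d) In this case $\sigma=\rho x^{-1}$, $|a|=\|x\circ a\|_x$ and $\ip ra=\ip{s-\rho x^{-1}}{x\circ a}$. Hence $\rho\delta=\|P(x^{1/2})(s-\rho x^{-1})\|$.
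\end{proof}

\section{Interior-point algorithm based on the auto-correcting direction}

If $(x,s)\in\F^+$ and $\xi=\lmin(x\circ s)>0$, then the choice
\begin{equation}\label{start}
v=(x\circ s-\xi e)^{1/2},\qquad v_0=\ip xs+\xi
\end{equation}
gives $\rho=\xi$ and $\delta=0$. Other starting pairs are treated in Section~\ref{sec:start}.

The control variable moves along a line segment towards $w^*=(\tr p,\,p^{1/2})$, which lies on the boundary of the PTS. We put
\[
u=p^{1/2}-v,\qquad \ell=\frac{\|u\|^2}{n+1},\qquad g=\ell e-u^2 .
\]
Note that $\|g\|^2=n\ell^2-2\ell\|u\|^2+\|u^2\|^2\le\|u\|^4$. By a \emph{Newton step} we mean the solution of one AHO system
\begin{equation}\label{sys}
(\Delta x,\Delta s)\in\cL_0,\qquad s\circ\Delta x+x\circ\Delta s=d.
\end{equation}
Two right-hand sides are used.
\begin{itemize}
\item The \textsc{corrector} step has $d_c=-r$. It replaces $z$ by $z_+=(x+\Delta x,s+\Delta s,w)$.
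\item The \textsc{auto-correcting predictor} step has $d_{ac}=p+g-x\circ s$. It replaces $z$ by a point
\[
z(\alpha)=\big(x+\alpha\Delta x,\ s+\alpha\Delta s,\ (1-\alpha)w+\alpha w^*\big).
\]
For $\V=\R^n$ and $p=0$, this is the direction of \cite{NesLoc,Source}.
\end{itemize}

We fix $\tau=\frac1{40}$ and $\beta=\frac1{80}$. The parameter $t\in(0,1]$ is defined by $w-w^*=t(w^{(0)}-w^*)$. We use two explicit predictor step lengths:
\[
\alpha_1=\frac{\rho}{100\sqrt{n+1}\,(\rho+\ell)},\qquad
\alpha_2=\begin{cases}1-\max\Big\{\dfrac t2,\ \dfrac{\|\Delta x\circ\Delta s+g\|}{\beta\rho}\Big\}&\text{if }\|r\|\le\beta\rho,\\[2mm] 0&\text{otherwise.}\end{cases}
\]

\begin{algorithm}[h]
\caption{PTS IPA for monotone WLCPs over symmetric cones}\label{alg}
\begin{algorithmic}
\REQUIRE $p\succeq0$, $\varepsilon>0$, and $z^{(0)}\in\N(\beta)$.
\STATE $z:=z^{(0)}$; \ $t:=1$; \ $\bar t:=\frac12$.
\WHILE{$\|x\circ s-p\|>\varepsilon$}
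\STATE \textbf{Predictor step:} solve (\ref{sys}) with $d=d_{ac}$.
\STATE \quad Choose $\alpha_p\in[\max\{\alpha_1,\alpha_2\},\,1-t/2]$ with $z(\alpha_p)\in\N(\tau)$.
\STATE \quad $z:=z(\alpha_p)$; \ $t:=(1-\alpha_p)t$.
\STATE \textbf{Corrector stage:} take one corrector step.
\IF{$t\le\bar t$}
\STATE \textbf{Refinement:} take corrector steps until $\|r\|\le\beta\rho$; then set $\bar t:=t^{3/2}$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We will see that $\alpha_p=\max\{\alpha_1,\alpha_2\}$ is always admissible. A line search is therefore optional, and without it $\delta$ is never evaluated. The step $\alpha_2$ and the refinements are needed only for the local convergence.

\section{Complexity analysis}

Our first aim is to bound $\Delta x\circ\Delta s$. The norms (\ref{norm}) of the quantities involved do not change if $s,\sigma,\pi,\Delta s,d$ and $\rho$ are divided by the same positive number, and monotonicity is preserved. Hence, until the end of the proof of Theorem~\ref{th:dir}, we assume $\rho=1$. Then $\pi\succeq e$, $\sigma\succeq x^{-1}$, and $|\cdot|^*$ is the dual norm of $|\cdot|$. We split the norm into two Euclidean norms:
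\[
|a|_1^2=\ip{a^2}\pi,\qquad |a|_2^2=\ip{P(a)x}\sigma,\qquad |a|_1^2+|a|_2^2=2|a|^2 .
\]
We use polarization in the following form. If a symmetric bilinear map $B$ into a normed space satisfies $\|B(a,a)\|\le|a|_i^2$ for all $a$, then $\|B(a,b)\|\le|a|_i|b|_i$. Indeed, for unit vectors we have $4\|B(a,b)\|\le|a+b|_i^2+|a-b|_i^2=4$.

\begin{lemma}\label{lem:prod}
For all $a,b\in\V$, we have $\ip{P(a)x}{P(b)\sigma}\le|a|_2^2|b|_2^2$ and $|a\circ b|_i\le|a|_i|b|_i$ for $i=1,2$.
\end{lemma}

\begin{proof}
By (J3), $P(a)x\preceq\ip{P(a)x}{x^{-1}}x\preceq|a|_2^2\,x$. Taking the inner product with $P(b)\sigma\succeq0$ gives the first claim. In particular, $|a^2|_2^2=\ip{P(a)x}{P(a)\sigma}\le|a|_2^4$. Also $|a^2|_1^2=\ip{a^4}\pi\le\|a\|^2\ip{a^2}\pi\le|a|_1^4$. Polarization gives the second claim.
\end{proof}

The next lemma is the main estimate. It shows that multiplication by $a$ stays bounded after conjugation with $L(x)$, however ill-conditioned $x$ and $\pi$ are.

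\begin{lemma}\label{lem:key}
For all $a,b\in\V$, we have $\big|L(x)^{-1}\big(a\circ(x\circ b)\big)\big|\le4|a||b|$.
\end{lemma}

\begin{proof}
Put $N_i=|a|_i|b|_i$, so that $N_1+N_2\le2|a||b|$ by the Cauchy--Schwarz inequality. With $D$ as in (J4), we have $2L(a)L(b)=L(a\circ b)+P(a,b)+D$. Therefore
\begin{equation}\label{three}
2L(x)^{-1}\big(a\circ(x\circ b)\big)=a\circ b+L(x)^{-1}P(a,b)x+L(x)^{-1}Dx .
\end{equation}
By Lemma~\ref{lem:prod}, the first term has norm at most $(N_1+N_2)/\sqrt2$.

For the second term, let $c=L(x)^{-1}P(a)x$. Lemma~\ref{lem:norm}(a) and (J3) give $\sigma\circ c\preceq|c|\sigma$, so
\[
|c|^2=\ip{P(a)x}{\sigma\circ c}\le|c|\,|a|_2^2 .
\]
By polarization, the second term has norm at most $N_2$.

For the third term, let $c=L(x)^{-1}Dx$. By (J4), $\sigma\circ Dx=D\pi-x\circ D\sigma$. Hence
\begin{equation}\label{third}
|c|^2=\ip{\sigma\circ Dx}c=\ip{D\pi}c-\ip{D\sigma}{Dx}=-\ip\pi{Dc}+\ip\sigma{D^2x}.
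\end{equation}
The inner product belonging to $|\cdot|_1$ is $(a,b)\mapsto\ip\pi{a\circ b}$. Since $Dc=a\circ(b\circ c)-b\circ(a\circ c)$, Lemma~\ref{lem:prod} gives
\[
-\ip\pi{Dc}\le2N_1|c|_1\le2\sqrt2\,N_1|c| .
\]
To bound the last term of (\ref{third}), we use the identity
\begin{equation}\label{id1}
D^2+L(a\circ b)^2=\tfrac14\big(P(a)P(b)+P(b)P(a)\big)+\tfrac12L\big(b\circ P(a)b\big).
\end{equation}
By (J5), it suffices to check it in an associative algebra. With $A=ab+ba$ and $B=ab-ba$, we have $4Dx=Bx-xB$ and $4L(a\circ b)x=Ax+xA$. Sixteen times the left-hand side of (\ref{id1}), applied to $x$, is thus
\[
(A^2+B^2)x+x(A^2+B^2)+2(AxA-BxB).
\]
Now $A^2+B^2=4\,b\circ(aba)$ and $AxA-BxB=2(abxba+baxab)$, which proves (\ref{id1}).

We have $\ip\sigma{L(a\circ b)^2x}=|a\circ b|^2\ge0$. From $P(a)b=2a\circ(a\circ b)-a^2\circ b$, we get $|P(a)b|_1\le3|a|_1^2|b|_1$. Thus (\ref{id1}) and Lemma~\ref{lem:prod} yield
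\[
\ip\sigma{D^2x}\le\tfrac12N_2^2+\tfrac12\ip\pi{b\circ P(a)b}\le\tfrac12N_2^2+\tfrac32N_1^2 .
\]
So (\ref{third}) gives $(|c|-\sqrt2N_1)^2\le\frac72N_1^2+\frac12N_2^2$, and $|c|\le(\sqrt2+\sqrt{7/2})N_1+N_2/\sqrt2$. Altogether, the norm of (\ref{three}) is at most
\[
\Big(\tfrac1{\sqrt2}+\sqrt2+\sqrt{7/2}\Big)N_1+(1+\sqrt2)N_2\le4(N_1+N_2)\le8|a||b|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:diag}
For all $y\in\V$, we have $|(x\circ y)\circ(\sigma\circ y)|^*\le2|y|^2$.
\end{lemma}

\begin{proof}
We use the identity
\[
4(x\circ y)\circ(\sigma\circ y)=x\circ P(y)\sigma+\sigma\circ P(y)x+P(x,\sigma)y^2+P(y)(x\circ\sigma).
\]
In an associative algebra, each side is half the sum of the words $xy\sigma y$, $yxy\sigma$, $xy^2\sigma$, $yx\sigma y$ and their reversals. So the identity holds by (J5).

Take the inner product with an element $a$ such that $|a|\le1$. By Lemma~\ref{lem:norm}(a), we have $x\circ a\preceq x$, $\sigma\circ a\preceq\sigma$ and $a\preceq e$. Hence each of the first two terms contributes at most $|y|_2^2$. By (\ref{basic}), $P(x,\sigma)$ is the Gram operator of $|\cdot|_2$, so the third term contributes at most $|a|_2|y^2|_2\le\sqrt2\,|y|_2^2$. The fourth contributes $\ip{P(y)a}\pi\le|y|_1^2$. The sum is at most $4(|y|_1^2+|y|_2^2)=8|y|^2$.
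\end{proof}

\begin{theorem}\label{th:dir}
Let $z\in\F_z^+$ and $\delta<\frac14$. Then system (\ref{sys}) has a unique solution for every $d\in\V$. With $\eta=|d|^*/(1-4\delta)$, this solution satisfies
\[
\|\Delta x\|_x\le\eta,\qquad \|\Delta s\|_\sigma\le\eta,\qquad |\Delta x\circ\Delta s|^*\le14\eta^2 .
\]
\end{theorem}

\begin{proof}
Let $(\Delta x,\Delta s)$ be a solution. Write $\Delta x=x\circ y$ and $b=\sigma\circ\Delta x+x\circ\Delta s$. By monotonicity,
\[
\ip yb=|y|^2+\ip{\Delta x}{\Delta s}\ge|y|^2 .
\]
Hence $\|\Delta x\|_x\le|y|\le|b|^*$. Using $L(\sigma)^{-1}\Delta s$ in place of $y$, we get $\|\Delta s\|_\sigma\le|b|^*$ in the same way.

Fix $a$ with $|a|\le1$, and define $m$ by $x\circ m=a\circ\Delta x$. Lemma~\ref{lem:key} gives $|m|\le4|y|\le4|b|^*$. Then
\[
\ip a{b-d}=-\ip{a\circ\Delta x}{s-\sigma}=-\ip mr\le4\delta|b|^*,
\]
and therefore $|b|^*\le\eta$. This proves the first two bounds. It also shows that $d=0$ admits only the zero solution, so the system is uniquely solvable because $\dim\cL_0=\dim\V$.

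Let $(m,y)=\frac12\big(\ip{\sigma\circ m}{x\circ y}+\ip{x\circ m}{\sigma\circ y}\big)$ be the inner product belonging to $|\cdot|$. Then
\begin{align*}
\ip a{\Delta x\circ\Delta s}&=\ip m{x\circ\Delta s}=\ip mb-\ip{\sigma\circ m}{x\circ y}\\
&=\ip mb-2(m,y)+\ip a{(x\circ y)\circ(\sigma\circ y)} .
\end{align*}
By Lemma~\ref{lem:diag}, the right-hand side is at most $4\eta^2+8\eta^2+2\eta^2$.
\end{proof}

From now on $\rho$ is arbitrary again. We also need to compare the norms at two points.

\begin{lemma}\label{lem:change}
Let $z,z'\in\F_z^+$, and let primes mark the quantities that belong to $z'$. If $x'\succeq\theta x$, $s'\succeq\theta\sigma$ and $\pi'\succeq\theta^2\pi$ with $\theta>0$, then
\[
\frac{\delta'}{\sqrt{1+\delta'}}\le\frac1\theta\sqrt{\frac\rho{\rho'}}\;|r'|_z^* .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:norm}(b), $\sigma'\succeq\theta\sigma/(1+\delta')$. The second expression in (\ref{norm}) then shows that $\rho'|a|_{z'}^2\ge\theta^2\rho|a|_z^2/(1+\delta')$ for all $a$. Passing to the dual norms gives the claim.
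\end{proof}

The left-hand side is increasing in $\delta'$, so the lemma gives an upper bound on $\delta'$.

\subsection{Corrector stage}

\begin{lemma}\label{lem:corr}
If $z\in\N(\tau)$, then $z_+\in\F_z^+$ and $\delta(z_+)\le20\,\delta(z)^2\le\frac12\delta(z)$.
\end{lemma}

\begin{proof}
Theorem~\ref{th:dir} applies with $\eta\le\delta/0.9$. We get $x_+\succeq(1-\eta)x$ and $s_+\succeq(1-\delta-\eta)\sigma$, where $1-\delta-\eta\ge0.94$. Since $r(z_+)=\Delta x\circ\Delta s$, Lemma~\ref{lem:change} gives
\[
\frac{\delta(z_+)}{\sqrt{1+\delta(z_+)}}\le\frac{14\,\delta^2}{0.94\cdot0.81}\le19\delta^2\le\frac{20\delta^2}{\sqrt{1+20\delta^2}}.\qedhere
\]
\end{proof}

In particular, one corrector step leads from $\N(\tau)$ into $\N(\beta)$.

\begin{corollary}\label{cor:center}
Let $z\in\N(\tau)$. Repeated corrector steps converge to a pair $(\tilde x,\tilde s)\in\F^+$ with $\tilde x\circ\tilde s=\pi$, $\tilde x\preceq2x$ and $\tilde s\preceq2s$.
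\end{corollary}

\begin{proof}
At step $j\ge0$ we have $\delta_j\le2^{-j}\tau$. Theorem~\ref{th:dir} and Lemma~\ref{lem:norm}(b) give $\pm\Delta x_j\preceq2\delta_jx_j$ and $\pm\Delta s_j\preceq2\delta_js_j$. As $\sum_j2\delta_j\le0.1$, we obtain $0.9x\preceq x_j\preceq2x$ and $0.9s\preceq s_j\preceq2s$. By (J3) the steps are summable, and the residuals $\Delta x_j\circ\Delta s_j$ tend to zero.
\end{proof}

\begin{remark}
For $p\succ0$ there is a point $w$ with $\pi(w)=p$ and $\rho(w)=\lmin(p)$. By Lemma~\ref{lem:norm}(c), the last two results then apply to every $(x,s)\in\F^+$ with $\|x\circ s-p\|\le\lmin(p)/40$. This is the statement on Newton's method made in the introduction.
\end{remark}

The following lower bound on the iterates is used in Sections~\ref{sec:start} and~\ref{sec:local}.

\begin{lemma}\label{lem:lower}
Let $z\in\N(\tau)$, and let $(x^*,s^*)$ solve (\ref{WLCP}). Then $x^*\preceq Cx$ and $s^*\preceq Cs$ with $C=2n+4\|u\|^2/\rho$.
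\end{lemma}

\begin{proof}
We first show that, for $x_1,x_2\succ0$ and $v_1,v_2\in\V$,
\begin{equation}\label{mono}
\ip{x_1-x_2}{L(x_1)^{-1}v_1^2-L(x_2)^{-1}v_2^2}\le2\|v_1-v_2\|^2 .
\end{equation}
Let $(x_\theta,v_\theta)$, $1\le\theta\le2$, be the linear interpolation, and let a dot denote the derivative in $\theta$. Put $s_\theta=L(x_\theta)^{-1}v_\theta^2\succeq0$ and $y=L(x_\theta)^{-1}\dot x$. Differentiating $x_\theta\circ s_\theta=v_\theta^2$ and using (\ref{basic}) and (\ref{va}), we get
\[
\ip{\dot x}{\dot s_\theta}=2\ip{v_\theta\circ y}{\dot v}-\ip{x_\theta\circ y}{s_\theta\circ y}
\le2\|v_\theta\circ y\|\|\dot v\|-\tfrac12\|v_\theta\circ y\|^2\le2\|\dot v\|^2 .
\]
Since $\dot x$ and $\dot v$ are constant, integration proves (\ref{mono}).

Take $(\tilde x,\tilde s)$ from Corollary~\ref{cor:center}. Apply (\ref{mono}) to $(\tilde x,v)$ and $(x^*+\gamma e,\,(p+\gamma s^*)^{1/2})$, and let $\gamma\downarrow0$. This gives
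\[
\ip{\tilde x-x^*}{\tilde s-\rho\tilde x^{-1}-s^*}\le2\|u\|^2 .
\]
Since $\ip{\tilde x-x^*}{\tilde s-s^*}\ge0$, it follows that $\ip{x^*}{\tilde x^{-1}}\le n+2\|u\|^2/\rho$. By (J3), $x^*\preceq\frac C2\tilde x\preceq Cx$. The argument for $s^*$ is symmetric.
\end{proof}

\subsection{Predictor step}

We write $\rho(\alpha)$, $\ell(\alpha)$, $\pi(\alpha)$ and $r(\alpha)$ for the values at $z(\alpha)$.

\begin{lemma}\label{lem:path}
For $\alpha\in[0,1)$, we have $\rho(\alpha)=(1-\alpha)(\rho+\alpha\ell)$, $\ \rho(\alpha)+\ell(\alpha)=(1-\alpha)(\rho+\ell)$, and
\begin{equation}\label{res}
r(\alpha)=(1-\alpha)r+\alpha^2(\Delta x\circ\Delta s+g).
\end{equation}
\end{lemma}

\begin{proof}
We have $(v+\alpha u)^2=(1-\alpha)v^2+\alpha p-\alpha(1-\alpha)u^2$. Taking the trace gives the first formula, and the second follows from $\ell(\alpha)=(1-\alpha)^2\ell$. Consequently,
\[
\pi(\alpha)=(1-\alpha)\pi+\alpha p+\alpha(1-\alpha)g .
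\]
The product at $z(\alpha)$ equals $(1-\alpha)\,x\circ s+\alpha(p+g)+\alpha^2\Delta x\circ\Delta s$. Subtraction gives (\ref{res}).
\end{proof}

\begin{lemma}\label{lem:step}
If $z\in\N(\beta)$, then $\alpha_p=\max\{\alpha_1,\alpha_2\}$ satisfies $\alpha_p\le1-t/2$ and $z(\alpha_p)\in\N(\tau)$.
\end{lemma}

\begin{proof}
The first claim is clear. Put $\Lambda=\sqrt{n+1}\,(\rho+\ell)/\rho\ge1$, and consider $\alpha=\alpha_1=1/(100\Lambda)$. From $4\rho\ell\le(\rho+\ell)^2$, we get $\|u\|^2\le\rho\Lambda^2/4$. Since $d_{ac}=2\,v\circ u+(\ell-\rho)e-r$, Lemma~\ref{lem:norm}(c) gives
\[
|d_{ac}|^*\le\sqrt2\,\Lambda+\Lambda+\beta\le2.43\,\Lambda,\qquad |g|^*\le\Lambda^2/4 .
\]
Thus Theorem~\ref{th:dir} applies with $\eta\le2.56\,\Lambda$. It yields $x+\alpha\Delta x\succeq0.96\,x$, $\ s+\alpha\Delta s\succeq0.96\,\sigma$ and, by (\ref{res}),
\[
|r(\alpha)|_z^*\le\beta+10^{-4}(14\cdot2.56^2+0.25)\le0.022 .
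\]
Further, $\rho(\alpha)\ge0.99\rho$ and
\[
(v+\alpha u)^2=0.99\,v^2+(0.1\,v+10\alpha u)^2-99\alpha^2u^2\succeq0.99\,v^2-0.01\rho e,
\]
so that $\pi(\alpha)\succeq0.98\,\pi$. Lemma~\ref{lem:change} with $\theta=0.96$ shows that $\delta'=\delta(z(\alpha))$ satisfies $\delta'/\sqrt{1+\delta'}\le0.024<\tau/\sqrt{1+\tau}$. Hence $z(\alpha_1)\in\N(\tau)$.

Now suppose that $\alpha_2>0$. For $0\le\alpha\le\alpha_2$, equation (\ref{res}) gives
\[
\|r(\alpha)\|\le(1-\alpha)\beta\rho+(1-\alpha_2)\beta\rho\le\tau\rho(\alpha).
\]
So $(x+\alpha\Delta x)\circ(s+\alpha\Delta s)\succ0$ on this interval. If one of the factors were singular, it would annihilate a nonzero idempotent, and this idempotent would be orthogonal to the product. Hence both factors stay in the interior of $\K$, and $z(\alpha_2)\in\N(\tau)$ by Lemma~\ref{lem:norm}(c).
\end{proof}

Lemmas~\ref{lem:corr} and~\ref{lem:step} and Corollary~\ref{cor:center} show that Algorithm~\ref{alg} is well defined and that all its points lie in $\N(\tau)$. We measure the progress by the merit function $\mu=(\rho+\ell)^2/\rho$. For $p=0$, it is a constant multiple of the one used in \cite{Source}.

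\begin{lemma}\label{lem:merit}
Every iteration divides $\mu$ by at least $1+\frac1{100\sqrt{n+1}}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:path}, we have $\mu/\mu(\alpha)=(1+\alpha\ell/\rho)/(1-\alpha)\ge1+\alpha(\rho+\ell)/\rho$. It remains to use $\alpha_p\ge\alpha_1$.
\end{proof}

\begin{theorem}\label{th:run}
Let $z^{(0)}\in\N(\beta)$, let $(\hat x,\hat s)\in\F^+$ be arbitrary, and put
\[
G=\max\{v_0^{(0)},\ \tr p,\ \ip{\hat x}{\hat s}\},\qquad
\nu=\min\{\rho^{(0)},\ \lmin(\hat x)\lmin(\hat s),\ \varepsilon\},\qquad \Gamma=G/\nu .
\]
Then Algorithm~\ref{alg} stops after $O(\sqrt n\ln\Gamma)$ Newton steps, where the constant is absolute.
\end{theorem}

\begin{proof}
Note that $\Gamma\ge v_0^{(0)}/\rho^{(0)}\ge2$. At every point of the algorithm, $\|v\|^2\le\tr\pi\le v_0\le G$ and $\|u\|\le2t\sqrt G$. We have $(n+1)(\rho+\ell)=v_0-2\ip v{p^{1/2}}+\tr p\le4G$, so Lemma~\ref{lem:path} gives
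\begin{equation}\label{rho}
t\nu\le\rho\le\rho+\ell=t(\rho^{(0)}+\ell^{(0)})\le\frac{4tG}{n+1}.
\end{equation}
It follows that
\begin{equation}\label{pi}
\|\pi-p\|\le\|(v+p^{1/2})\circ u\|+\sqrt n\,\rho\le6tG .
\end{equation}
By Lemma~\ref{lem:norm}(b), $\ip xs\le(1+\tau)\tr\pi$. Hence monotonicity yields
\begin{equation}\label{bounded}
\ip x{\hat s}+\ip{\hat x}s\le\ip xs+\ip{\hat x}{\hat s}\le(2+\tau)G .
\end{equation}
Therefore $\nu\|x\|\|s\|\le\ip x{\hat s}\ip{\hat x}s\le(1+\tau/2)^2G^2$. As $\|\sigma\|\le\|s\|/(1-\tau)$, we get $\|x\|\|\sigma\|\le2G\Gamma$. Now Lemma~\ref{lem:norm}(c), (\ref{rho}) and (\ref{pi}) give
\begin{equation}\label{final}
\|r\|\le\delta\sqrt{2G\Gamma\rho},\qquad \|x\circ s-p\|\le7G\sqrt{t\Gamma}.
\end{equation}
Thus the algorithm stops at the latest when $t\le t_*:=1/(49\Gamma^3)$. Since $\rho+\ell\le\mu$, relation (\ref{rho}) implies $t\le2\Gamma\mu/\mu^{(0)}$. By Lemma~\ref{lem:merit}, there are $O(\sqrt n\ln\Gamma)$ iterations. Apart from the refinements, each consists of two Newton steps.

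It remains to count the steps in the refinements. Every iteration begins with $t>t_*$, so it ends with $t\ge t_*^2/2$. By (\ref{rho}) and (\ref{final}), we then have $\|r\|/\rho\le98\Gamma^4\delta$. After $j$ corrector steps, Lemma~\ref{lem:corr} gives $20\delta\le2^{-2^j}$. So a refinement takes $O(\ln\ln(4\Gamma))$ steps. The value $\ln(1/t)$ is at least $\ln2$ at the first refinement, and it grows by a factor of at least $\frac32$ from one refinement to the next. So there are $O(\ln\ln(4\Gamma))$ refinements, and their total cost is $O(\ln\Gamma)$.
\end{proof}

\subsection{Starting point}\label{sec:start}

A strictly feasible pair need not satisfy $x\circ s\succ0$, but it always does so after a scaling. The scaled and the original problem share their central path, and we use it to pass from one to the other.

\begin{theorem}\label{th:main}
Let $\K$ be a symmetric cone of rank $n$, let $\cL$ be monotone, and let $p\succeq0$ and $\varepsilon>0$. Given any $(\hat x,\hat s)\in\F^+$, two runs of Algorithm~\ref{alg} produce a pair $(x,s)\in\F^+$ with $\|x\circ s-p\|\le\varepsilon$. The total number of Newton steps is
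\[
O\left(\sqrt n\,\ln\frac{\ip{\hat x}{\hat s}+\tr p}{\min\{\varepsilon,\ \lmin(\hat x)\lmin(\hat s)\}}+\sqrt n\right),
\]
where the constant is absolute.
\end{theorem}

For $n\ge2$ the fraction is at least $2$, so the last term can be dropped.

\begin{proof}
Put $\nu_0=\lmin(\hat x)\lmin(\hat s)\le\ip{\hat x}{\hat s}/n$ and $T=P(\hat x^{-1/2})$. The map $(x,s)\mapsto(Tx,T^{-1}s)$ preserves $\K\times\K$, the value $\ip xs$, and monotonicity. It sends $(\hat x,\hat s)$ to $(e,P(\hat x^{1/2})\hat s)$, and $P(\hat x^{1/2})\hat s\succeq\nu_0e$. Hence (\ref{start}) applies to the scaled pair, with $\xi\ge\nu_0$.

In the first run, we solve the scaled problem with weight $\nu_0e$ and accuracy $\beta\nu_0$. We combine the resulting pair with $w=((n+1)\nu_0,0)$, for which $\rho=\nu_0$ and $\pi=\nu_0e$. By Lemma~\ref{lem:norm}(c), $\delta\le\beta$. By Lemma~\ref{lem:norm}(d),
\[
\delta^2=\ip{P(x)s}s/\nu_0^2-2\ip xs/\nu_0+n .
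\]
This expression is invariant under the scaling, because $P(Tx)=TP(x)T$. Undoing the scaling, we obtain a point of $\N(\beta)$ for the original problem. The second run starts there, with weight $p$ and accuracy $\varepsilon$.

Theorem~\ref{th:run} applies to both runs, with the scaled and the original pair $(\hat x,\hat s)$, respectively. In both cases $G\le2\ip{\hat x}{\hat s}+\tr p$ and $\nu\ge\min\{\varepsilon,\beta\nu_0\}$.
\end{proof}

\begin{remark}
For $p=0$, the scaled problem is equivalent to the original one and has the same gap $\ip xs$. A single run on it therefore goes from an arbitrary strictly feasible pair directly towards the solution set, as the methods of \cite{DAM,Source} do on the orthant.
\end{remark}

An artificial variable, in the manner of \cite{KMNY}, removes the assumption $\F^+\ne\emptyset$.

\begin{corollary}\label{cor:nostart}
Suppose only that the monotone problem (\ref{WLCP}) has a solution with $\|x^*\|,\|s^*\|\le R$, where $R>0$ is known. For $\varepsilon\in(0,\frac12]$, one can find $x,s\succ0$ with
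\[
\|x\circ s-p\|\le\varepsilon R^2,\qquad \operatorname{dist}((x,s),\cL)\le\varepsilon R
\]
in $O(\sqrt n\ln(n/\varepsilon))$ Newton steps.
\end{corollary}

\begin{proof}
We may assume $R=1$, so that $\tr p\le1$. Let $(b_x,b_s)$ be the difference between $(e,e)$ and its projection onto $\cL$. Its norm is at most $2\sqrt{2n}$. In the algebra $\V\times\R$, consider the weight $(p,0)$ and the pairs $((x,\theta),(s,\kappa))$ with
\[
(x,s)-\theta(b_x,b_s)\in\cL,\qquad \kappa=9n-\ip{b_s}x-\ip{b_x}s+\theta\ip{b_x}{b_s}.
\]
This affine space has dimension $\dim\V+1$. It is monotone, since
\[
\ip{\Delta x}{\Delta s}+\Delta\theta\,\Delta\kappa=\ip{\Delta x-\Delta\theta\,b_x}{\Delta s-\Delta\theta\,b_s}\ge0 .
\]
The point with $x=s=e$ and $\theta=1$ is strictly feasible, and it has $n\le\kappa\le17n$. Rule (\ref{start}) gives $\rho^{(0)}=1$, $v_0^{(0)}\le19n$ and $\|u^{(0)}\|^2\le17n$. The point with $(x,s,\theta)=(x^*,s^*,0)$ is a solution, and it has $\kappa^*\ge5n$.

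Along the algorithm, $\|u\|^2/\rho\le17n$. Lemma~\ref{lem:lower} therefore gives $\kappa\ge\kappa^*/(72n)\ge\frac1{15}$. We run the algorithm with accuracy $\varepsilon'=\varepsilon/(43\sqrt n)$. At termination $\theta\kappa\le\varepsilon'$, so the distance from $(x,s)$ to $\cL$ is at most $30\sqrt{2n}\,\varepsilon'\le\varepsilon$. The number of steps follows from Theorem~\ref{th:run}.
\end{proof}

\section{Analysis of local convergence}\label{sec:local}

We now run Algorithm~\ref{alg} without its stopping test.

\medskip
\noindent\textbf{Assumption.} Problem (\ref{WLCP}) has a strictly complementary solution, that is, a solution with $x^*+s^*\succ0$.
\medskip

This holds automatically if $p\succ0$. We assume neither uniqueness of the solution nor nonsingularity of the Jacobian. For $p=0$, quadratic convergence under this assumption was proved for other algorithms by Ye and Anstreicher \cite{YA} on the orthant, and in \cite{KSS,LM} for the AHO direction on the semidefinite cone.

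In this section, constants may depend on the problem and on $z^{(0)}$. We write $\zeta=(x,s)$, $\Delta=(\Delta x,\Delta s)$ and $\Pi(\zeta)=x\circ s$. The derivative $\Pi'(\zeta)$ is linear in $\zeta$, system (\ref{sys}) reads $\Pi'(\zeta)\Delta=d$, and
\begin{equation}\label{quad}
\Pi(\zeta+\Delta)=\Pi(\zeta)+\Pi'(\zeta)\Delta+\Pi(\Delta).
\end{equation}
The proof of Theorem~\ref{th:run}, with any fixed $\varepsilon$, shows that
\[
t\to0,\qquad \rho=\Theta(t),\qquad \|\pi-p\|=O(t),\qquad \|g\|=O(t^2).
\]
By (\ref{bounded}) and (\ref{final}), the pairs generated by the algorithm, including the intermediate ones, are bounded, and their accumulation points are solutions. By Lemma~\ref{lem:lower}, all these solutions are strictly complementary. Moreover, Theorem~\ref{th:dir} and (J3) show that, at every generated point, the solution of (\ref{sys}) satisfies
\begin{equation}\label{inv}
\|\Delta\|=O(|d|^*)=O(\|d\|/t).
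\end{equation}

\begin{lemma}\label{lem:kernel}
Let $\bar\zeta=(\bar x,\bar s)$ be a strictly complementary solution, and put $\T=\{\Delta\in\cL_0:\ \Pi'(\bar\zeta)\Delta=0\}$. Then $\Pi$ vanishes on $\T$, and all points of $\bar\zeta+\T$ near $\bar\zeta$ are solutions.
\end{lemma}

\begin{proof}
Let $c_1$ and $c_2$ be the spectral idempotents of $\bar s$ and $\bar x$, respectively, for the eigenvalue zero. Then $\bar x\succeq\gamma(e-c_2)$ and $\bar s\succeq\gamma(e-c_1)$ for some $\gamma>0$.

From $\ip p{c_2}=\ip{\bar s}{\bar x\circ c_2}=0$, we get $p\circ c_2=0$. So $p$ has no component in the Peirce space $\V(c_2,\frac12)$. The operator $L(\bar x)$ preserves the Peirce spaces of $c_2$ and is invertible on $\V(c_2,\frac12)$. Hence $\bar s$ has no component in that space either, and
\[
\bar s\succeq P(c_2)\bar s=P(c_2)(\bar x+\bar s)\succeq\lmin(\bar x+\bar s)\,c_2 .
\]
Since $\ip{\bar s}{c_1}=0$, the idempotents $c_1$ and $c_2$ are orthogonal. By symmetry, $\bar x$ has no component in $\V(c_1,\frac12)$.

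Let $\V_{ij}$ be the Peirce spaces of $c_1$, $c_2$ and $c_3=e-c_1-c_2$. We have shown that $\bar x\in\V_{11}+\V_{33}$ and $\bar s\in\V_{22}+\V_{33}$. Thus $L(\bar x)$ and $L(\bar s)$ preserve every $\V_{ij}$, and their kernels are $\V_{22}$ and $\V_{11}$, respectively.

Let $\Delta\in\T$. The equation $\bar s\circ\Delta x+\bar x\circ\Delta s=0$ gives $\Delta s_{11}=0$ and $\Delta x_{22}=0$. Denote by $\Delta x'$ and $\Delta s'$ the components in $\V'=\V_{12}+\V_{13}+\V_{23}+\V_{33}$, and write $\Delta x'=\bar x\circ y$ with $y\in\V'$. Then $\bar x\circ\Delta s'=-\bar s\circ\Delta x'$, so (\ref{basic}) yields
\[
0\le\ip{\Delta x}{\Delta s}=\ip{\Delta x'}{\Delta s'}=-\ip{\bar x\circ y}{\bar s\circ y}\le-\tfrac12\gamma^2\ip y{P(e-c_2,e-c_1)y}.
\]
The operator $P(e-c_2,e-c_1)$ acts as $\frac12$ on $\V_{12}$, $\V_{13}$ and $\V_{23}$, and as $1$ on $\V_{33}$. Hence $y=0$ and $\Delta x'=\Delta s'=0$. So $\Delta x\in\V_{11}$ and $\Delta s\in\V_{22}$, which gives $\Pi(\Delta)=0$. By (\ref{quad}), $\Pi(\bar\zeta+\Delta)=p$, and for small $\Delta$ both components of $\bar\zeta+\Delta$ remain in $\K$.
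\end{proof}

\begin{lemma}\label{lem:eb}
There is a constant $C$ with the following property. For every generated pair $\zeta$ with $t$ small enough, there is a solution $\zeta^\circ$ such that
\[
\|\zeta-\zeta^\circ\|\le C\|\Pi(\zeta)-p\|,\qquad
\|\Pi(\Delta)\|\le C\|\Delta\|\,\|\Pi'(\zeta^\circ)\Delta\|\quad\text{for all }\Delta\in\cL_0 .
\]
\end{lemma}

\begin{proof}
The accumulation points form a compact set. So it suffices to prove the bounds for all $\zeta\in\cL$ in a neighbourhood of one accumulation point $\bar\zeta$.

Let $\zeta^\circ$ be the projection of $\zeta$ onto $\bar\zeta+\T$, and let $\Delta^\perp$ be the component of $\Delta\in\cL_0$ orthogonal to $\T$. Since $\Pi$ is constant on $\bar\zeta+\T$, the operator $\Pi'(\zeta^\circ)$ vanishes on $\T$. The operator $\Pi'(\bar\zeta)$ is injective on the orthogonal complement of $\T$ in $\cL_0$. By continuity, $\|\Delta^\perp\|=O(\|\Pi'(\zeta^\circ)\Delta\|)$ uniformly for $\zeta$ near $\bar\zeta$.

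The quadratic map $\Pi$ vanishes on $\T$, so $\|\Pi(\Delta)\|=O(\|\Delta\|\|\Delta^\perp\|)$. This gives the second bound. For $f=\zeta-\zeta^\circ$ we have $f=f^\perp$, and (\ref{quad}) gives $\|f\|=O(\|\Pi(\zeta)-p\|+\|f\|^2)$. In a small neighbourhood, this implies the first bound.
\end{proof}

\begin{theorem}\label{th:local}
Let $t_k$ and $(x_k,s_k)$ be the values at the beginning of iteration $k$, and let $\F^*$ be the solution set. Under the above assumption, there is a constant $C$ such that, for all large $k$,
\[
t_{k+1}\le Ct_k^2,\qquad \|x_k\circ s_k-p\|+\operatorname{dist}((x_k,s_k),\F^*)\le Ct_k ,
\]
and iteration $k$ takes at most $C$ Newton steps.
\end{theorem}

\begin{proof}
Since $t\to0$, there are infinitely many refinements. Consider an iteration that follows a refinement and has $t$ small enough. At its beginning, $\|r\|\le\beta\rho$ and $\bar t=t^{3/2}$. Hence $\|\Pi(\zeta)-p\|=O(t)$, and by Lemma~\ref{lem:eb}, $f=\zeta-\zeta^\circ$ satisfies $\|f\|=O(t)$.

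Let $\Delta$ be the predictor direction. From $p=\Pi(\zeta-f)$ and (\ref{quad}), we obtain
\[
\Pi'(\zeta)(\Delta+f)=g+\Pi(f)=O(t^2).
\]
By (\ref{inv}), $\|\Delta+f\|=O(t)$. Therefore $\|\Delta\|=O(t)$ and $\|\Pi(\Delta)+g\|=O(t^2)$. It follows that $1-\alpha_p\le1-\alpha_2=O(t)$, so the new parameter satisfies
\[
t^2/2\le t_+=O(t^2).
\]
In particular $t_+\le\bar t$, and this iteration also ends with a refinement. By induction, so do all later ones. This proves both inequalities of the theorem.

It remains to bound the number of corrector steps. Let $r_j$ be the residual after $j$ of them, and let $\epsilon_j=\|r_j\|/\rho_+$, where $\rho_+=\Theta(t_+)$ is the new value of $\rho$. By (\ref{res}),
\[
\|r_0\|\le(1-\alpha_p)\beta\rho+O(t^2)=O(t_+),
\]
so $\epsilon_0=O(1)$. Now let $\zeta$, $\zeta^\circ$, $f$ and $\Delta$ refer to the corrector step that starts with the residual $r_j$. Lemma~\ref{lem:corr} and (\ref{inv}) give $\|\Delta\|=O(2^{-j})$, and Lemma~\ref{lem:eb} gives $\|f\|=O(\|r_j\|+t_+)$. We have
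\[
r_{j+1}=\Pi(\Delta),\qquad \Pi'(\zeta^\circ)\Delta=-r_j-\Pi'(f)\Delta .
\]
The second bound of Lemma~\ref{lem:eb} thus yields $\epsilon_{j+1}\le C'2^{-j}(1+\epsilon_j)$, with $C'$ independent of the iteration. Hence $1+\epsilon_{j+1}\le(1+C'2^{-j})(1+\epsilon_j)$, and so $1+\epsilon_j\le(1+\epsilon_0)\exp(2C')$ for all $j$. Consequently $\epsilon_{j+1}=O(2^{-j})$, and $\epsilon_j\le\beta$ holds after a bounded number of steps.
\end{proof}

\section{Conclusion}

Monotone weighted linear complementarity problems over all symmetric cones admit the $O(\sqrt n\ln\frac1\varepsilon)$ bound known for the orthant, with no dependence on the conditioning of the weight. The bound is attained by the auto-correcting parabolic target-following scheme with AHO directions, once proximity is measured in the norm (\ref{norm}). The same algorithm converges quadratically under strict complementarity. Our bounds count Newton steps in exact arithmetic. The constants have not been optimized, and we have not tested the method numerically.

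\end{document}
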